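# Blind while Learning: The Worst-Case Cost of Ignoring Who Churns in a Multi-Stage Recommendation System

Claude

*Autonomous unpublished manuscript*

A media platform learns the quality of new content by showing it to users, who leave at rates that depend on who they are and on whether they click. How much engagement can the platform lose by ignoring user types? We study this question for a single cohort of users, any number of stages, and any number of cards with independent priors on their click through rates. No user may see a card twice. The answer is governed by one number, $\kappa\ge1$, the largest factor by which clicks can raise the expected size of the cohort. When pacing limits each card to a vanishing share of each stage's audience, the best type-aware policy can outperform the best type-blind policy by a factor of exactly
$$\frac{\kappa}{1-e^{-1/\kappa}},$$
in the worst case over priors, pacing schedules and stage-dependent churn rates. A polynomial-time blind policy attains this guarantee using only the aggregate retention curve. The factor is $e/(e-1)$ when clicks do not affect churn. It grows quadratically in $\kappa$, whereas the cost is at most linear when there is nothing to learn. Without pacing, we prove a factor of $18\kappa^2$, provided the expected audience always exceeds an absolute constant.

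*Key words:* recommendation system; learning; churning; blind randomization; approximation algorithms

## 1. Introduction

Music and video platforms release far more content than they can evaluate in advance. They learn the click through rate (CTR) of a piece of content, or *card*, by recommending it. Each recommendation uses a scarce visit. It also uses up that user for that card, and a poor recommendation may drive her away.

The paper *Churning while Learning* (Anonymous n.d., henceforth CWL) asks which users should bear these costs. For two stages, one new card and a fixed experimentation budget, it shows that the platform should rank users by a simple coefficient. It also reports evidence that NetEase Cloud Music instead uses *blind randomization*, which ignores user types, and finds numerically that ranking can raise engagement by up to 14%. The extension to many stages is left open.

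With many stages and many cards, the cost of blindness could plausibly compound. A blind platform retains fewer users, so it runs fewer tests, so it finds fewer good cards and retains still fewer users. We determine how far this compounding can go.

### 1.1. Our Contributions

Our model has one cohort of users and independent priors across cards. It keeps the click-dependent churn and the no-repeat rule of CWL. The horizon and the catalog are arbitrary, and experimentation is fully adaptive.

1. Under pacing, we give a polynomial-time blind policy that is asymptotically within a factor $\Phi(\kappa):=\kappa/(1-e^{-1/\kappa})$ of the best type-aware policy (Theorem 1). The error term does not depend on the horizon, the catalog, the priors or the number of types.
2. We show that no blind policy has a better worst-case factor, for any $\kappa$ (Theorem 2). With known CTRs the factor is at most $\kappa e/(e-1)$, while $\Phi(\kappa)>\kappa^2$. Learning therefore squares the order of the cost.
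3. We remove pacing at the price of a constant. For large audiences, a second polynomial-time blind policy is within a factor $18\kappa^2$ (Theorem 3).
4. We show that no such constant exists if priors are correlated, or if the platform does not know the retention curve (Proposition 1).

### 1.2. Literature Review

**Learning with churn.** Bastani et al. (2022) and Ben-Porat et al. (2022) study bandits in which poor recommendations make users leave. Bresler et al. (2014) and Ariu et al. (2020) prove regret bounds under a no-repeat rule for users who never leave. CWL combines both features and bounds the additive loss of blind randomization over two stages. To our knowledge, no multiplicative guarantee was known for the multi-stage, multi-card problem.

**Choosing where to explore.** Wu et al. (2018) and Lizzeri et al. (2024) study the benefit of moving exploration to where it is cheap. In their models, exploration neither depletes nor shrinks the audience.

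**Approximation for Bayesian bandits.** Linear programs over single-arm policies, and the truncation of those policies, come from Guha and Munagala (2013) and Farias and Madan (2011). We add a constraint that measures how much of a shrinking audience a card has used.

**Online edge coloring.** Assigning users to card-stage pairs is an online edge coloring problem in which users are the colors. Our offer weights and their negative-correlation analysis follow Cohen and Wajc (2018) and Cohen et al. (2019); see also Blikstad et al. (2025). We round with the method of Gandhi et al. (2006). Here colors disappear at random, and we need a bound that is free of the number of cards and stages. One part of our lower bound resembles the triangular instance of Karp et al. (1990).

Section 2 presents the model and Section 3 the results. Section 4 evaluates the bounds, and Section 5 concludes. Proofs are in the appendices.

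## 2. Model and Preliminaries

### 2.1. Model and Notation

There are $\Lambda$ users at the start of stage 1, and stages $t=1,\dots,T$. Users draw their types independently from a common distribution. A user of type $k$ churns after stage $t$ with probability $q_{k,t}$ if she clicks, and $q_{k,t}+\delta_{k,t}$ otherwise, where $\delta_{k,t}\ge0$. Dependence on $t$ allows a first impression effect that fades with tenure. It also allows a type to reveal a user's departure date.

There are $M$ cards. Their CTRs $p_c$ are independent with known priors, and an old card has a degenerate prior. In each stage the platform shows each present user at most one card, never one she has seen. Card $c$ may be shown at most $B_{c,t}$ times in stage $t$. These caps represent pacing, release dates and staleness. Given $p_c$, impressions of $c$ are clicked independently with probability $p_c$. Clicks are observed at the end of the stage.

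The model of CWL has $T=2$ and one uncertain card. It differs from that case of ours in fixing the type counts and in requiring the budget to be spent.

Let $\mathcal R(\pi)$ be the expected total number of clicks under policy $\pi$. Let $\mathrm{OPT}$ be its maximum over policies that observe types. A policy is *blind* if it does not observe types; it may use everything else.

Let $\nu_t$ be the expected number of users in stage $t$ if nobody ever clicks. We call $\nu$ the *retention curve* and assume $\nu_T>0$. Let $\bar\nu_t$ be the same quantity if everybody always clicks. The *retention multiplier* is
$$\kappa:=\max_t\ \bar\nu_t/\nu_t .$$
An instance is *$\varepsilon$-paced* if $\nu_T\ge1/\varepsilon$ and $B_{c,t}\le\varepsilon\nu_t$ for all $c$ and $t$.

### 2.2. Preliminary Observations

**Observation 1: Each user has two lifetimes that no policy affects.** Give user $i$ independent uniform variables $U_{i,t}$. She churns after stage $t$ when $U_{i,t}$ falls below her churn probability. If her type is $k$, define
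$$L_i=\min\{t:U_{i,t}\le q_{k,t}+\delta_{k,t}\},\qquad \bar L_i=\min\{t:U_{i,t}\le q_{k,t}\},$$
with $\min\emptyset=T$. Her actual lifetime lies between the two. Call her a *core* user in stage $t$ if $L_i\ge t$. The expected number of core users is $\nu_t$.

A blind policy learns nothing about a core user's type or variables $U_{i,t}$ beyond the fact that she is core. Hence, given the history through stage $t$'s clicks and the set of core users, each core user remains core independently with probability $\nu_{t+1}/\nu_t$.

**Observation 2: A card's run can be cut short, but it cannot have gaps.** Give card $c$ an outcome sequence $X_{c,1},X_{c,2},\dots$, whose $j$th entry is revealed by its $j$th impression. The CTRs and these sequences are independent of the users' data, so Observation 1 also holds conditionally on them.

The expected number of clicks on $c$ is $\mathbb E[p_cA_c]$, where $A_c$ is its number of impressions. Always keeping at least the first $\alpha A_c$ impressions therefore keeps at least a fraction $\alpha$ of the expected clicks. Skipping earlier impressions is different, since later decisions depend on their outcomes.

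**Observation 3: A blind impression in stage $t$ uses a share $1/\nu_t$ of the card's audience.** Core users who have seen a card leave the core at the same rate as those who have not. The shares used in different stages therefore add up.

This suggests the following relaxation. Let $a_t$ be $1/\nu_t$ rounded up to a multiple of $1/\Lambda^2$.

**Definition 1 (Plan).** For $\beta\in(0,1]$, a *$\beta$-plan* for card $c$ is a randomized rule that requests $n_{c,t}\le B_{c,t}$ impressions in stage $t$. It uses only the outcomes of that card's earlier impressions, and it always satisfies $\sum_ta_tn_{c,t}\le\beta$.

Choosing one $\beta$-plan per card, define
$$\mathrm{LP}(\beta):=\max\Big\{\sum_c\mathbb E\Big[p_c\sum_tn_{c,t}\Big]\ :\ \sum_c\mathbb E[n_{c,t}]\le\nu_t\ \text{ for all }t\Big\}.\tag{1}$$

A sufficient state for a plan consists of the stage, the impressions, the clicks and the share used so far. In state-action frequencies, (1) is a linear program with $O(MT\Lambda^5)$ variables. Its coefficients come from the first $\Lambda$ moments of the priors. "Polynomial time" below refers to this input.

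**Lemma 1.** *Suppose $\nu_T\ge1/\varepsilon$ and $\beta':=\beta-2\varepsilon>0$. Then*
$$\mathrm{OPT}\le(1+2\sqrt\varepsilon)^2\,\frac{\kappa}{1-e^{-\beta'/\kappa}}\,\mathrm{LP}(\beta).\tag{2}$$
*If all CTRs are known, then also*
$$\mathrm{OPT}\le(1+2\sqrt\varepsilon)\,\frac{\kappa}{1-e^{-\beta'/(1+\varepsilon)}}\,\mathrm{LP}(\beta).\tag{3}$$

The proof is in Appendix A. It applies even to a clairvoyant platform that sees every $U_{i,t}$ in advance, so Theorems 1 and 3 hold against that benchmark too.

## 3. Cost of Blind Randomization

### 3.1. Warm-up Analysis

We first explain the formula informally. Suppose a blind platform has $n$ users. A type-aware platform has $\kappa n$, because it gave its best early cards to the users who needed them. Both populations then decay like $e^{-t}$.

Take one good card, paced at the rate $\kappa ne^{-t}$ at which the larger population loses users. The type-aware platform shows it to each user just before she leaves and reaches all $\kappa n$ users. The blind platform uses up its audience at rate $\kappa$ and runs out at time $1/\kappa$. By then it has delivered a fraction $1-e^{-1/\kappa}$ of those impressions.

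Now suppose good cards are rare and must be found by testing. The type-aware platform has $\kappa$ times as many visits to test with, so it finds $\kappa$ times as many. The two advantages multiply to $\Phi(\kappa)$. Theorem 1 shows that, under pacing, nothing worse can happen.

### 3.2. A Blind Policy

The plans in (1) respect capacity only on average, and they ignore which users have seen which cards. By Observation 2, we must fill every request of a card exactly and on time. A card may make a very large number of tiny requests, so a uniformly small failure probability per stage is not enough. We give priority to small requests, which makes the risk to each request small relative to its size.

We use the dependent rounding theorem of Gandhi et al. (2006). Given a bipartite graph with edge weights in $[0,1]$, one can sample an edge set in polynomial time such that:

- each edge is chosen with probability equal to its weight;
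- each vertex's degree is the floor or the ceiling of its total weight;
- any two edges sharing a vertex are nonpositively correlated.

**Definition 2 (Offer policy, $\pi^{\mathrm{offer}}$).** Let $\eta=\min\{\varepsilon^{1/4},1/32\}$. Solve (1) with $\beta=1-4\eta$. Activate each card independently with probability $1-4\eta$; inactive cards request nothing. Each card keeps a *list*, which initially holds all users. In stage $t$, each card that has not been retired obtains its request $n_{c,t}$ from its plan and sets
$$x_{c,t}=(1+3\eta)\frac{n_{c,t}}{\nu_t},\qquad r_{c,t}=1-\sum_{s<t}x_{c,s},\qquad y_{c,t}=\frac{x_{c,t}}{r_{c,t}}.$$

1. The card offers weight $y_{c,t}$ to every present user on its list.
2. Each user sorts her offers by increasing request size. She accepts the longest initial segment of total weight at most 1 and rejects the rest.
3. Dependent rounding of the accepted offers pairs each user with at most one card. She is crossed off that card's list.
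4. Each rejected offer crosses its user off the card's list independently with probability $y_{c,t}$.
5. A card with at least $n_{c,t}$ partners is shown to $n_{c,t}$ of them. A card with fewer is retired for good.

Since $(1+3\eta)(1-4\eta)\le1-\eta$, we always have $r_{c,t}\ge\eta$ and $y_{c,t}<1$. The policy respects the caps and never repeats a card. Of the churn model, it uses only $\nu$.

**Theorem 1 (Guarantee under pacing).** *There is an absolute constant $C$ such that, on every $\varepsilon$-paced instance, the polynomial-time blind policy $\pi^{\mathrm{offer}}$ satisfies*
$$\mathcal R(\pi^{\mathrm{offer}})\ \ge\ (1-C\varepsilon^{1/4})\,\frac{\mathrm{OPT}}{\Phi(\kappa)},\qquad \Phi(\kappa)=\frac{\kappa}{1-e^{-1/\kappa}}.$$
*If all CTRs are known, the same holds with $\kappa e/(e-1)$ in place of $\Phi(\kappa)$.*

### 3.3. Tightness

The offer policy makes no attempt to infer types from behavior. In the worst case, such attempts do not help.

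**Theorem 2 (No blind policy does better).** *For every $\kappa\ge1$, $\varepsilon>0$ and $\phi<\Phi(\kappa)$, there is an $\varepsilon$-paced instance with retention multiplier $\kappa$ and stage-dependent churn rates in which $\mathrm{OPT}>\phi\,\mathcal R(\pi)$ for every blind policy $\pi$.*

**Interpreting Theorems 1 and 2.** If clicks do not affect churn, then $\kappa=1$. In the paced limit, even perfect prediction of every user's departure date is then worth at most a factor $e/(e-1)$. The first impression effect can be worth much more, because a retained user serves both as audience and as tester. The worst-case cost, $\Phi(\kappa)=\kappa^2+\kappa/2+O(1)$, counts her twice. It does not compound further with the horizon, except through $\kappa$ itself.

### 3.4. Beyond Pacing

Without pacing, one card can claim a whole stage, as in the second stage of CWL. A more cautious blind policy still achieves the right order.

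**Theorem 3 (Arbitrary caps).** *There is an absolute constant $\nu^*$ such that, whenever $\nu_T\ge\nu^*$, a polynomial-time blind policy earns at least $\mathrm{OPT}/(18\kappa^2)$.*

By Theorem 2, only the constant 18 can be improved. Two other assumptions behind Theorem 3 cannot be dropped, even when $\delta\equiv0$.

**Proposition 1.**

*(a) If CTRs may be correlated across cards, the ratio of $\mathrm{OPT}$ to the best blind value is unbounded, even with $\kappa=1$ and arbitrarily large $\nu_T$.*

*(b) For $J\ge2$ and $\Lambda=J^J$, there are a catalog with independent priors and $J$ retention curves such that any policy that is not told the curve earns at most $10\,\mathrm{OPT}/J$ under one of them.*

So when clicks do not affect churn and priors are independent, knowing *how many* users will stay can be worth a factor of order $\log\Lambda/\log\log\Lambda$. For a large audience, also knowing *which* users will stay is worth only a constant.

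## 4. Numerical Illustration

CWL calibrates two equally common types, with $(q,\delta)=(0,0)$ and $(0.47,0.04)$. If these rates apply in every stage, then for any $T\ge3$,
$$\kappa=\max_{s\ge0}\frac{1+0.53^s}{1+0.49^s}\approx1.033 .$$
Table 1 evaluates the limiting factors of Theorem 1.

| $\kappa$ | 1 | 1.033 | 1.25 | 2 | 4 |
|---|---|---|---|---|---|
| Known CTRs (upper bound) | 1.58 | 1.63 | 1.98 | 3.16 | 6.33 |
| With learning (exact) | 1.58 | 1.67 | 2.27 | 5.08 | 18.08 |

**Table 1.** Worst-case cost of blindness as $\varepsilon\to0$.

These are worst cases over all instances with a given $\kappa$, and they are not forecasts for any platform. At the calibrated value, most of the bound comes from the timing of departures. The first impression effect adds little.

## 5. Conclusions

For one cohort, independent priors and paced cards, we found the exact worst-case cost of blind randomization over any horizon. A policy that needs only the aggregate retention curve attains it. A manager can therefore bound the return on churn-based targeting by estimating how far clicks can move that curve.

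Several questions remain. Without pacing, we know only that the factor for large audiences lies between $\Phi(\kappa)$ and $18\kappa^2$. The constant $C$ in our proof is large, so Theorem 1 should be read asymptotically. Our tight instances use stage-dependent churn rates and caps, and narrower classes may have smaller factors. Finally, we do not treat arriving users or type-dependent CTRs.

## References

Anonymous. n.d. Churning while learning: Maximizing user engagement in a recommendation system. Manuscript.

Ariu, K., N. Ryu, S.-Y. Yun, A. Proutière. 2020. Regret in online recommendation systems. *NeurIPS*.

Bastani, H., P. Harsha, G. Perakis, D. Singhvi. 2022. Learning personalized product recommendations with customer disengagement. *Manufacturing & Service Operations Management*.

Ben-Porat, O., L. Cohen, L. Leqi, Z. Lipton, Y. Mansour. 2022. Modeling attrition in recommender systems with departing bandits. *AAAI*.

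Blikstad, J., O. Svensson, R. Vintan, D. Wajc. 2025. Deterministic online bipartite edge coloring. *SODA*.

Bresler, G., G. Chen, D. Shah. 2014. A latent source model for online collaborative filtering. *NeurIPS*.

Cohen, I. R., B. Peng, D. Wajc. 2019. Tight bounds for online edge coloring. *FOCS*.

Cohen, I. R., D. Wajc. 2018. Randomized online matching in regular graphs. *SODA*.

Farias, V., R. Madan. 2011. The irrevocable multiarmed bandit problem. *Operations Research* **59**(2).

Gandhi, R., S. Khuller, S. Parthasarathy, A. Srinivasan. 2006. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* **53**(3).

Guha, S., K. Munagala. 2013. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

Karp, R., U. Vazirani, V. Vazirani. 1990. An optimal algorithm for on-line bipartite matching. *STOC*.

Lizzeri, A., E. Shmaya, L. Yariv. 2024. Disentangling exploration from exploitation. arXiv:2404.19116.

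Wu, H., X. Guo, X. Liu. 2018. Adaptive exploration-exploitation tradeoff for opportunistic bandits. *ICML*.

## Appendix A: Proof of Lemma 1

Let $\bar N_t=\#\{i:\bar L_i\ge t\}$ and $\Xi=\max_t\bar N_t/\bar\nu_t\ge1$. The $\bar L_i$ are i.i.d., so $\bar N_t/\bar\nu_t$ is a martingale with mean 1 and final variance at most $1/\bar\nu_T\le\varepsilon$. Doob's $L^2$ inequality gives
$$\mathbb E[\Xi^2]\le(1+2\sqrt\varepsilon)^2.\tag{4}$$

Fix any policy. Condition on all types and all $U_{i,t}$, and put $\rho=\kappa\Xi\ge1$. At most $\rho\nu_t$ users are present in stage $t$. Each sees at most one card per stage and each card at most once. The impression counts therefore always satisfy
$$\sum_cn_{c,t}\le\rho\nu_t,\qquad\sum_{s\ge t}n_{c,s}\le\rho\nu_t.\tag{5}$$

Fix a card. Number its impressions $1,\dots,A$ in time order, and let $t(j)$ be the stage of impression $j$. Keep the longest initial segment $1,\dots,A'$ with $\sum_{j\le A'}a_{t(j)}\le\beta$. The kept counts form a $\beta$-plan, because the other cards' data are independent of this card's data and can serve as the plan's randomization.

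Suppose $A'<A$. Since $a_t\le(1+\varepsilon)/\nu_t$ and $1/\nu_t\le\varepsilon$, maximality of $A'$ gives
$$\sum_{j\le A'}1/\nu_{t(j)}\ge\beta/(1+\varepsilon)-\varepsilon\ge\beta'.$$
The second inequality in (5) gives $A-j+1\le\rho\nu_{t(j)}$. Thus
$$\beta'\le\sum_{j\le A'}\frac{\rho}{A-j+1}\le\rho\ln\frac{A}{A-A'}.$$
In all cases, therefore,
$$A'\ge(1-e^{-\beta'/\rho})A.\tag{6}$$

Run each truncated plan with probability $1/\rho$. By the first inequality in (5), this is feasible for (1). By Observation 2 and (6), the policy's conditional value is at most
$$\frac{\rho}{1-e^{-\beta'/\rho}}\,\mathrm{LP}(\beta)\ \le\ \Xi^2\,\frac{\kappa}{1-e^{-\beta'/\kappa}}\,\mathrm{LP}(\beta).$$
The last step uses the concavity of $1-e^{-x}$. Taking expectations and applying (4) proves (2).

If CTRs are known, a plan can generate outcomes with its own coins, so gaps do no harm. Draw $V$ uniformly from $[0,1]$ and keep impression $j$ when $\lfloor j/\rho+V\rfloor>\lfloor(j-1)/\rho+V\rfloor$. Each impression is kept with probability $1/\rho$, so the constraints of (1) hold. At most $\nu_t+1\le(1+\varepsilon)\nu_t$ impressions of a card are kept from stage $t$ onward. Now truncate as before, so that (6) holds with $1+\varepsilon$ in place of $\rho$. Since $\mathbb E[\rho]\le\kappa(1+2\sqrt\varepsilon)$, this proves (3). □

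## Appendix B: Proof of Theorem 1

Taking $C\ge32$, we may assume $\eta=\varepsilon^{1/4}<1/32$. Let $\mathcal C_c$ consist of card $c$'s CTR, outcome sequence, plan coins and activation coin. It determines the requests $n_{c,t}$ that the card makes if it is never retired, and hence $x_{c,t}$, $r_{c,t}$ and $y_{c,t}$. The $\mathcal C_c$ are independent, and by (1),
$$\sum_c\mathbb E[x_{c,t}]\le(1+3\eta)(1-4\eta)\le1-\eta.\tag{7}$$
Fix $c$. We show that, given $\mathcal C_c$, the card is retired with probability $O(\eta)$.

**Step 1: The list stays long.** Condition on the data of all cards, and drop the subscript $c$. Let $F_t$ be the number of core users on the list at the start of stage $t$. Put $W_t=F_t/(r_t\nu_t)$, so $W_1=1$. If the card is retired in stage $t$, freeze $W$ at $W_{t+1}$.

In stage $t$, each of these users is crossed off with probability exactly $y_t$, whether she accepts the offer or not. These events are pairwise nonpositively correlated. By Observation 1, $F_{t+1}$ is then a sum of $F_t$ nonpositively correlated indicators, each with mean
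$$u_t=(1-y_t)\frac{\nu_{t+1}}{\nu_t}=\frac{r_{t+1}\nu_{t+1}}{r_t\nu_t}.$$
So $W$ is a martingale, and
$$\mathbb E[(W_{t+1}-W_t)^2]\le\frac{r_t\nu_t\,u_t(1-u_t)}{(r_{t+1}\nu_{t+1})^2}=\frac1{r_{t+1}\nu_{t+1}}-\frac1{r_t\nu_t}.$$
The sum telescopes to give $\mathrm{Var}(W_T)\le\varepsilon/\eta$. By Kolmogorov's maximal inequality,
$$\mathbb P\big(\min_tW_t<1-\eta\big)\le\varepsilon/\eta^3=\eta.\tag{8}$$

**Step 2: Few users reject.** Fix a stage $t$ with $h:=n_{c,t}/\nu_t>0$. Pacing gives $h\le\eta^4$. Let $S$ be the set of other cards $d$ with $n_{d,t}\le n_{c,t}$. Card $c$ and all cards in $S$ offer weights of at most $m:=2h/\eta\le\eta/2$.

Condition on the data of all cards and all users, and fix a user who is core in stage $t$. Let $I_d$ indicate that card $d$ is unretired and has her on its list at the start of stage $t$. She can reject $c$ only if
$$Z:=\sum_{d\in S}y_{d,t}I_d>1-\eta/2.$$

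Consider any set of unretired cards that have her on their lists in an earlier stage $s$. At most one accepted offer crosses her off, and rejected offers act independently. She therefore stays on all of these lists with probability
$$\Big(1-\sum_{d\text{ accepted}}y_{d,s}\Big)\prod_{d\text{ rejected}}(1-y_{d,s})\le\prod_d(1-y_{d,s}).$$
Retirement only lowers the indicators. By induction on the stage, $\mathbb E\prod_{d\in S'}I_d\le\prod_{d\in S'}r_{d,t}$ for every $S'\subseteq S$.

Put $\lambda=\eta/(4m)$. Expanding the product, and then using convexity together with $y_{d,t}r_{d,t}=x_{d,t}$, gives
$$\mathbb E\,e^{\lambda Z}=\mathbb E\prod_{d\in S}\big(1+(e^{\lambda y_{d,t}}-1)I_d\big)\le\prod_{d\ne c}\Big(1+\frac{e^{\lambda m}-1}{m}\,x_{d,t}\Big).$$
Now average over the independent $\mathcal C_d$, $d\ne c$. By (7) and $e^{\lambda m}-1\le\lambda m(1+\eta/4)$, the right side has mean at most $\exp\{\lambda(1-\eta)(1+\eta/4)\}$. Markov's inequality yields
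$$\mathbb P(Z>1-\eta/2)\le e^{-\lambda\eta/4}=e^{-\eta^3/(32h)}.$$

There are $\nu_t$ core users in expectation. The probability that more than $\eta^2\nu_t$ of them reject $c$ is therefore at most
$$\eta^{-2}e^{-\eta^3/(32h)}\le h\,\eta^{-6}e^{-1/(32\eta)}.$$
This uses $h\le\eta^4<\eta^3/32$ and the fact that $e^{-a/h}/h$ increases on $(0,a)$. The values of $h$ over all stages sum to at most 1. So the probability that this happens in some stage is at most
$$\eta^{-6}e^{-1/(32\eta)}=O(\eta).\tag{9}$$

**Step 3: Every request is filled.** Suppose neither of the events bounded in (8) and (9) occurs. Since $r_{c,t}\ge\eta$, at least $(1-2\eta)r_{c,t}\nu_t$ users accept the card in each stage where it makes a request. Their total weight is at least
$$(1-2\eta)(1+3\eta)\,n_{c,t}\ge n_{c,t}.$$
As $n_{c,t}$ is an integer, dependent rounding gives the card at least $n_{c,t}$ partners. By induction on the stage, it is never retired.

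By Observation 2, it follows that $\mathcal R(\pi^{\mathrm{offer}})\ge(1-O(\eta))\,\mathrm{LP}(1-4\eta)$. Both claims now follow from Lemma 1 and the inequality $1-e^{-bx}\ge b(1-e^{-x})$ for $b\in[0,1]$. □

## Appendix C: Proof of Theorem 2

Fix $\gamma\in(0,1)$ and positive integers $K$, $H$ and $J\ge\kappa/\varepsilon$. Let $D=2\kappa^2/\gamma$ and $n=\Lambda/(\kappa+D)$. We let $\Lambda\to\infty$ with these parameters fixed.

**Users.** The horizon consists of stage 1, then $H$ test stages, then $K$ blocks of $J$ stages each. A user is *loyal*, *sensitive* or *transient*, with probabilities proportional to $1$, $\kappa-1$ and $D$. Her type also includes an independent uniform label in $\{1,\dots,K\}$.

Transient users leave after stage 1. Sensitive users leave after stage 1 unless they click. All remaining users stay until the end of the block given by their label. Thus $\nu_t=n$ in the test stages, and $\nu_t=ng_k$ in block $k$, where $g_k=(K-k+1)/K$. From stage 2 onward $\bar\nu_t=\kappa\nu_t$, so the multiplier is $\kappa$.

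**Cards.** There are $\lceil(\kappa-1)n\rceil$ *welcome* cards with CTR 1. Each has cap 1 in stage 1 and cap 0 afterwards.

There are also $\lceil\kappa nH\rceil$ *candidates*. Each is a *hit*, with CTR 1, with probability $\zeta=J/(\kappa nH)$, and otherwise has CTR 0. A candidate's cap is 0 in stage 1, is 1 in each test stage, and is $\lfloor\kappa n/(KJ)\rfloor$ in each later stage. The instance is $\varepsilon$-paced for large $\Lambda$.

**A type-aware policy.** Give the welcome cards to sensitive users, so that $\kappa n-o(n)$ users remain. In the test stages, show each user an untried candidate while any are left. The number of hits found converges to a Poisson variable with mean $J$. Keep up to $J$ of them; in the limit, at least $J-\sqrt J$ are kept in expectation.

In block $k$, form $J$ teams from the users with label $k$, each as large as the cap and the head count allow. Leave out the at most $J$ users who tested a kept hit. Rotate the kept hits through the teams. Each kept hit earns $\kappa n-o(n)$ clicks, so
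$$\mathrm{OPT}\ge(J-\sqrt J)\kappa n-o(n).\tag{10}$$

**Any blind policy.** Total clicks are always $O(n)$, so events of probability $o(1)$ contribute $o(n)$. A welcome card reaches a sensitive user with probability at most $\kappa/D$. Hence, with probability $1-o(1)$, at most $(1+\gamma)n$ users remain after stage 1.

On that event, the policy tries at most $(1+\gamma)n(H+KJ)$ candidates. Each is a hit with probability $\zeta$ when first tried. The expected number of hits ever shown is thus at most
$$(1+\gamma)\,\frac J\kappa\,\Big(1+\frac{KJ}H\Big).\tag{11}$$

Fix a candidate. Let $m_k$ be its number of impressions in block $k$. Let $v_k$ count the users present at the start of that block who have not seen it. Labels are hidden, so given the past, $v_{k+1}$ is binomial with parameters $v_k-m_k$ and $g_{k+1}/g_k$. Apply Hoeffding's inequality and a union bound over the $O(n)$ candidates. With probability $1-o(1)$, every candidate satisfies
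$$v_{k+1}/g_{k+1}\le(v_k-m_k)/g_k+o(n)\quad\text{for all }k<K.$$
Summing these inequalities and using $m_K\le v_K$ gives
$$\sum_km_k/g_k\le(1+\gamma)n+o(n).$$

The caps give $m_k\le\kappa n/K$. Under these two constraints, $\sum_km_k$ is largest when the earliest blocks are filled first. Filling $j$ blocks contributes
$$\kappa n\sum_{k\le j}\frac1{K-k+1}\ge\kappa n\ln\frac{K+1}{K+1-j}$$
to $\sum_km_k/g_k$. Hence $j\le(K+1)(1-e^{-(1+\gamma)/\kappa})+o(1)$. Allowing for one partly filled block and the test stages, every candidate has at most
$$\kappa n\big(1-e^{-(1+\gamma)/\kappa}+2/K\big)+o(n)\tag{12}$$
impressions.

The blind value is at most the product of (11) and (12), plus $\kappa n+o(n)$ for the welcome cards and the exceptional events. These estimates are uniform over blind policies. Divide by (10). Send $\Lambda$, $H$, $J$ and $K$ to infinity in that order, and then send $\gamma$ to 0. The bound on the ratio tends to $(1-e^{-1/\kappa})/\kappa$. □

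## Appendix D: Proof of Theorem 3

Put $\varepsilon=1/\nu_T$ and $\eta=\varepsilon^{1/3}$. Solve (1) with $\beta=0.3$, and activate each card independently with probability $0.3$.

In each stage, make repeated passes over the unretired cards. In each pass, every card with an unfilled request takes one present user who has not seen it and has no card yet. A card that finds no such user is retired. It keeps the users it has already taken.

Fix $c$ and condition on $\mathcal C_c$, defined as in Appendix B. Let $F_t$ count the core users who have not seen $c$ before stage $t$. Let $e_t\le n_{c,t}$ count those who see it in stage $t$. By Observation 1,
$$W_t=F_t/\nu_t+\sum_{s<t}e_s/\nu_s$$
is a martingale with $W_1=1$ and $\mathbb E[(W_{t+1}-W_t)^2]\le1/\nu_{t+1}-1/\nu_t$. So $\min_tW_t\ge1-\eta$ except with probability $\varepsilon/\eta^2=\eta$. On this event, whenever the card looks for a user in stage $t$, at least $(0.7-\eta)\nu_t$ core users have not been given it.

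Through pass $i$ of stage $t$, the other cards have taken at most $Y=\sum_{d\ne c}\min\{n_{d,t},i\}$ users. The terms are independent and lie in $[0,i]$, and $\mathbb EY\le0.3\nu_t$. So $\mathrm{Var}(Y)\le0.3\,i\nu_t$, and Chebyshev's inequality gives
$$\mathbb P\big(Y\ge(0.7-\eta)\nu_t\big)\le\frac{0.3}{(0.4-\eta)^2}\cdot\frac i{\nu_t}.$$

Number the card's requested impressions $1,\dots,A$, and let $z_j=\sum_{l\le j}1/\nu_{t(l)}$. Apply the last bound once per stage, with $i$ equal to the number of the first $j$ impressions requested in that stage. Impression $j$ is then delivered with probability at least
$$1-\eta-\frac{0.3\,z_j}{(0.4-\eta)^2}.$$

The increments of $z_j$ are nondecreasing, so $z_j\le(j/A)z_A$. Since $z_A\le0.3$ and $z_A/A\le\varepsilon$, the average of the $z_j$ is at most $0.15+\varepsilon/2$. The expected fraction of impressions delivered is therefore at least $23/32-O(\eta)$.

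By Observation 2, the policy earns at least $0.3\,(23/32-O(\eta))\,\mathrm{LP}(0.3)$. By (2) and $1-e^{-0.3/\kappa}\ge(1-e^{-0.3})/\kappa$, this is at least
$$\Big(0.3\cdot\tfrac{23}{32}\,(1-e^{-0.3})-O(\eta)\Big)\frac{\mathrm{OPT}}{\kappa^2}.$$
The leading constant exceeds $0.0558>1/18$, which proves the claim for large $\nu_T$. □

## Appendix E: Proof of Proposition 1

**(a)** Fix a large $a$, let $d=\lceil e^{0.9a}\rceil$ and $T=2d+1$, and let $\Lambda\to\infty$ through even values. Each user is equally likely to be *short*, leaving after stage $d$, or *long*, staying to the end.

Draw $\xi$ uniformly from $\{0,1\}^d$. For $j\le d$, *key* card $j$ has CTR $\xi_ja/\Lambda$. Its cap is $\Lambda/2$ in stage $j$, $\Lambda$ in stage $d+j$, and 0 otherwise. For each string in $\{0,1\}^d$ there is a *prize* card, available only in stage $T$ and uncapped there. Its CTR is 1 if the string equals $\xi$, and 0 otherwise. The keys yield at most $da=o(\Lambda)$ expected clicks.

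A type-aware policy shows key $j$ to short users in stage $j$ and to long users in stage $d+j$. It obtains $\Lambda-o(\Lambda)$ outcomes per key. It thus identifies $\xi$ with probability at least $1-de^{-a}-o(1)$, and then earns $\Lambda/2-o(\Lambda)$ clicks.

Suppose a blind policy shows key $j$ to $m\le\Lambda/2$ users in stage $j$. With probability $1-o(1)$, it obtains at most $m+(\Lambda-m)/2+o(\Lambda)\le0.8\Lambda$ outcomes of that key. Even given the first $0.8\Lambda$ outcomes of every key, the best guess of $\xi$ is correct with probability $(1-e^{-0.8a}/2)^d+o(1)$. As $a\to\infty$, both $(1-e^{-0.8a}/2)^d$ and $de^{-a}$ tend to 0.

**(b)** Under curve $j\in\{1,\dots,J\}$, all users leave after stage $j+1$. There are $J$ classes of $\Lambda$ cards each. A class-$j$ card has CTR 1 with probability $\zeta_j=J^j/\Lambda^2$, and CTR 0 otherwise. Its cap is 1 in stage 1, $\Lambda$ in stage $j+1$, and 0 otherwise.

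A policy that knows $j$ tests class $j$ in stage 1 and shows any hit to everyone else in stage $j+1$. Since $\Lambda\zeta_j\le1$, it earns at least $\Lambda(1-e^{-\Lambda\zeta_j})\ge J^j/2$.

A policy that is not told the curve gives some class $j$ at most $\Lambda/J$ expected tests in stage 1. Under curve $j$, its expected clicks are at most:

- $1$ in stage 1;
- $J^{j-1}$ from tested cards of class $j$;
- $J^{j-1}$ from tested cards of lower classes;
- $\sum_{i\le j}\Lambda\zeta_i\le2$ from untested cards.

The total is at most $5J^{j-1}\le10\,\mathrm{OPT}/J$. □
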